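\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\req}{\rho_{eq}}
\DeclareMathOperator{\logit}{logit}

\title{A short proof of almost-convergence for stacked interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Liley's scheme of stacked interventions, agents act on a succession of risk scores, each estimating the risk left after action on its predecessors. The main guarantee is almost-convergence: asymptotically, risk stays within one overshoot of an equivocal value, which is its only possible limit. We prove this from the monotonicity of a single sequence, treating deterministic and random interventions together and using no continuity. The deterministic theorem is recovered in full. For random interventions, we show that the overshoot bounds originally stated are false and prove corrected ones. We also replace the characteristic-function proof that covariates converge by the summation of a geometric series. This removes a variance hypothesis and strengthens the conclusion.
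\end{abstract}

\section{Introduction}

A risk score that prompts interventions changes the risk it was built to estimate. Liley~\cite{liley} turns this feedback to advantage. Old scores are kept, a new one is fitted to the risk that remains after acting on them, and agents respond to all the scores in order. If every response pushes risk in the direction of an equivocal level $\req$, then the risk of every sample almost converges to that level. This is the main result of~\cite{liley}, given there as Theorem~1 for deterministic interventions and Theorem~2 for random ones. Theorem~3 adds conditions under which the covariates converge too.

We give simpler proofs, based on two observations. First, let $U$ be the supremum of the risks reachable in one step from below $\req$. Although the successive risks $\rho_e$ may oscillate,
\[
\max(\rho_e,U)\quad\text{is non-increasing in }e.
\]
An easy bound on the lower limit of $\rho_e$ therefore bounds its upper limit as well. We need not separate convergent from oscillating sequences or follow their crossings of $\req$. Second, under the conditions of Theorem~3 the path of the covariates has finite expected length, and so converges. Characteristic functions, truncation, variance recursions, tightness and L\'evy's theorem all drop out.

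Our theorems are numbered as in~\cite{liley}, and compare with the originals as follows.
\begin{itemize}
\item Theorem~\ref{thm:det} has the same conclusion under weaker hypotheses.
\item Theorem~\ref{thm:prob} has the same conclusions, except that its two outer bounds range over covariate distributions instead of single covariate values. We do not prove the original outer bounds, because both are false (section~\ref{ex:bounds}). Distributions on two values are enough to repair them (corollary~\ref{cor:two}).
\item Theorem~\ref{thm:cov} strengthens the version stated in the supplement of~\cite{liley}, where we read the symbol $q$ as one function throughout the hypotheses. If two different functions are allowed, or assumption~\ref{a:well} is omitted as in the main text of~\cite{liley}, the statement is false (section~\ref{ex:q}).
\end{itemize}
The separate robustness results of~\cite{liley} are not considered here.

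Section~\ref{sec:related} reviews earlier work, section~\ref{sec:setup} fixes notation and section~\ref{sec:results} states the results. Proofs are in section~\ref{sec:proofs} and counterexamples in section~\ref{sec:examples}.

\section{Related work}
\label{sec:related}

Repeated replacement of a model that influences its own data was analysed by Perdomo et al.~\cite{perdomo}, and recently under strong feedback by Hardt~\cite{hardt}. Keeping the old scores was proposed, as `successive adjuvancy', in the preprint version of Liley et al.~\cite{adjuvancy}. That paper proves convergence for a deterministic intervention on one covariate under a derivative bound. The general setting and the theorems studied here come from~\cite{liley}, which contains the only earlier proofs we know of.

Two ideas in our argument are taken from~\cite{liley}: steps of non-vanishing size stop the risk from lingering on one side of $\req$, and the largest overshoot limits its oscillation. We use none of the results of that paper. Gibbs and Cand\`es bound a feedback recursion by its overshoot in a similar way~\cite[Lemma~4.1]{gibbs}. Our $\max(\rho_e,U)$ is an elementary Lyapunov function; for that method in discrete time see Hurt~\cite{hurt}.

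Deducing almost sure convergence from summable expected increments is a textbook device~\cite[Theorem~1.38]{rudin}. Corollary~\ref{cor:two}, on which nothing else depends, uses the classical reduction of moment problems to finitely supported distributions~\cite{richter}.

\section{Setup}
\label{sec:setup}

\subsection{Timing}

In epoch $e=0,1,\dots$, a sample arrives with covariates $X_e(0)$ in a set $\Xi\subseteq\mathbb{R}^p$. Interventions change these to $X_e(1)$. A binary outcome $Y_e$ then equals $1$ with probability $f(X_e(1))$, where $f:\Xi\to(0,1)$ is measurable. The score $\rho_e(\cdot)$ is fitted to predict $Y_e$ from $X_e(0)$.

\subsection{Preliminaries and algorithm}

Acting on a score $\rho\in[0,1]$ changes covariates $x$ to $g(\rho,x)\in\Xi$. If $g$ is random, then $g(\rho,\cdot)$ is a Markov kernel, with fresh randomness at each use. Given $X_e(0)=x$, the stacking algorithm sets
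\begin{equation}
\chi_0=x,\qquad \chi_{i+1}=g(\rho_i(x),\chi_i),
\label{eq:alg}
\end{equation}
and returns $X_e(1)=\chi_e$. Each epoch extends the recursion of the previous one by a step. We may therefore work with a single infinite chain, whose $e$th term has the distribution of $X_e(1)$ given $X_e(0)=x$.

For a $\Xi$-valued random variable $X$, write
\[
R(X)=\E f(X)\in(0,1),\qquad X^+=g(R(X),X).
\]
Thus $R(X)$ is the risk of $X$, and $X^+$ results from acting on that risk.

\section{Convergence to equitable outcome}
\label{sec:results}

We use the four assumptions of~\cite{liley}, leaving out two requirements that we do not need: finite first moments and local Lipschitz continuity of $q$.

\begin{assumption}[Closure]
\label{a:closure}
A class $\X$ of $\Xi$-valued random variables contains the constants and is closed under $g(\rho,\cdot)$ for every $\rho\in[0,1]$.
\end{assumption}

\begin{assumption}[Well-intentioned interventions]
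\label{a:well}
There are $\req\in(0,1)$, $\gamma>0$ and a strictly increasing $q:(0,1)\to\mathbb{R}$ such that, for $X\in\X$,
\begin{align*}
q\{R(g(\rho,X))\}&\le q\{R(X)\}-\gamma(\rho-\req) &&\text{if }\req<\rho\le1,\\
q\{R(g(\rho,X))\}&\ge q\{R(X)\}+\gamma(\req-\rho) &&\text{if }0\le\rho<\req.
\end{align*}
Also $\E f(g(\req,x))=f(x)$ for every $x\in\Xi$, so that $R(g(\req,X))=R(X)$.
\end{assumption}

\begin{assumption}[Oracle scores]
\label{a:oracle}
For every $e$ and $x$, $\rho_e(x)=P(Y_e=1\mid X_e(0)=x)$.
\end{assumption}

\begin{assumption}[No drift]
\label{a:drift}
As our notation anticipates, neither $f$ nor $g$ depends on $e$.
\end{assumption}

Fix $x$ and abbreviate $\rho_e(x)$ to $\rho_e$. The last two assumptions reduce~\eqref{eq:alg} to
\begin{equation}
\rho_e=R(\chi_e),\qquad \chi_{e+1}=\chi_e^+,
\label{eq:chain}
\end{equation}
and the first keeps this chain in $\X$.

\subsection{Deterministic intervention}

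\begin{theorem}
\label{thm:det}
Let assumptions~\ref{a:closure}--\ref{a:drift} hold with $g$ deterministic. For every $x\in\Xi$,
\[
\inf_{y:\,f(y)>\req} f(g(f(y),y))\le\liminf_e\rho_e(x)\le\req
\le\limsup_e\rho_e(x)\le\sup_{y:\,f(y)<\req} f(g(f(y),y)),
\]
where $y$ ranges over $\Xi$. In particular, $\req$ is the only possible limit of $\rho_e(x)$.
\end{theorem}

This is a special case of the next theorem. Both are proved in section~\ref{pf:main}.

\subsection{Probabilistic intervention}

Define the extreme overshoots
\begin{equation}
L=\inf_{X\in\X:\,R(X)>\req}R(X^+),\qquad
U=\sup_{X\in\X:\,R(X)<\req}R(X^+).
\label{eq:LU}
\end{equation}

\begin{theorem}
\label{thm:prob}
Let assumptions~\ref{a:closure}--\ref{a:drift} hold. For every $x\in\Xi$,
\[
L\le\liminf_e\rho_e(x)\le\req\le\limsup_e\rho_e(x)\le U.
\]
In particular, $\req$ is the only possible limit of $\rho_e(x)$.
\end{theorem}

The statement in~\cite{liley} has, in place of $L$ and $U$,
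\begin{equation}
L^*=\inf_{f(y)>\req,\ \rho>\req}\E f(g(\rho,y)),\qquad
U^*=\sup_{f(y)<\req,\ \rho<\req}\E f(g(\rho,y)).
\label{eq:printed}
\end{equation}
The proof there arrives at $L$ and asserts $L\ge L^*$ in its last inequality. However, $R(X)>\req$ does not force $f(X)>\req$ almost surely, and $L^*$ says nothing about the remaining values of $X$. For deterministic $g$ the bounds~\eqref{eq:printed} are valid: they follow from theorem~\ref{thm:det}, since $\rho=f(y)$ is an allowed choice. For random $g$ they can fail, but two covariate values always suffice.

\begin{corollary}
\label{cor:two}
Theorem~\ref{thm:prob} remains true if the extrema in~\eqref{eq:LU} are taken over all $\Xi$-valued random variables with at most two values, instead of over $\X$.
\end{corollary}

We turn to the covariates. The following result is proved in section~\ref{pf:cov}.

\begin{theorem}
\label{thm:cov}
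Let assumptions~\ref{a:closure}--\ref{a:drift} hold, with $q$ as in assumption~\ref{a:well}. Suppose there are $\kappa\in(0,1)$ and $C<\infty$ such that, for $X\in\X$,
\begin{align}
|q\{R(X^+)\}-q(\req)|&\le\kappa\,|q\{R(X)\}-q(\req)|,\label{eq:contract}\\
\E|X^+-X|&\le C\,|R(X)-\req|,\label{eq:step}
\end{align}
where~\eqref{eq:step} is required only for $R(X)$ in a fixed neighbourhood of $\req$. Then, for every $x\in\Xi$, the chain $\chi_e$ converges almost surely to an $\mathbb{R}^p$-valued limit $\chi_\infty$, and
\[
|\rho_e(x)-\req|=O(\kappa^e),\qquad \E|\chi_e-\chi_\infty|=O(\kappa^e).
\]
In particular, $X_e(1)$ given $X_e(0)=x$ converges in distribution.
\end{theorem}

In the notation of~\cite{liley}, $\kappa=1-\epsilon_0$ and $X^+-X=Z$. The further condition imposed there on $\operatorname{var}(|Z|)$ is unnecessary.

\section{Discussion}

Almost-convergence is a statement about the order of the numbers $\rho_e$. The randomness of $g$ and the regularity of $q$ play no part in it, which is why one argument covers both theorems. Randomness matters only in evaluating the overshoot, since the state of the recursion is then a distribution.

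Convergence of covariates needs more, because covariates can move in directions that leave risk unchanged. By~\eqref{eq:step}, it is enough that the deviations $|\rho_e-\req|$ be summable. Assumption~\ref{a:well} and~\eqref{eq:contract} together give this summability.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}
\label{sec:proofs}

\subsection{Theorems~\ref{thm:det} and~\ref{thm:prob} (almost-convergence)}
\label{pf:main}

We show that $L\le\liminf\rho_e\le\req\le\limsup\rho_e\le U$ for the chain~\eqref{eq:chain} started at any $\chi_0\in\X$.

\begin{proof}
Replacing $f$, $\req$, $g(\rho,\cdot)$, $q(\rho)$ by $1-f$, $1-\req$, $g(1-\rho,\cdot)$, $-q(1-\rho)$ preserves the assumptions and exchanges upper and lower bounds. We refer to this as symmetry.

(i) Let $c\in(\req,1]$. Acting on $n$ successive scores, all at least $c$, lowers $q(R)$ by at least $n\gamma(c-\req)$. For large $n$ this takes the risk below $\req$. Hence no tail of $(\rho_e)$ stays at or above $c$, and $\liminf\rho_e\le\req$. By symmetry, $\limsup\rho_e\ge\req$.

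(ii) Acting repeatedly on the score $1$, as in (i), gives some $X\in\X$ with $R(X)<\req$. If $U<\req$, the chain started at $X$ would by induction have risk at most $U$ at every $e\ge1$, contradicting (i). So $U\ge\req$.

(iii) If $\rho_e\ge\req$, then $\rho_{e+1}\le\rho_e$ by assumption~\ref{a:well}. Otherwise $\rho_{e+1}\le U$ by definition. Thus $\max(\rho_e,U)$ is non-increasing, and (i) and (ii) give
\[
\limsup_e\rho_e\le\lim_e\max(\rho_e,U)=\max\Big(\liminf_e\rho_e,\,U\Big)=U.
\]
By symmetry, $\liminf\rho_e\ge L$. This proves theorem~\ref{thm:prob}.

If $g$ is deterministic, the constants alone form a class $\X$ satisfying assumptions~\ref{a:closure} and~\ref{a:well}. For this class, $L$ and $U$ are exactly the bounds in theorem~\ref{thm:det}.
\end{proof}

\subsection{Theorem~\ref{thm:cov} (convergence of covariates)}
\label{pf:cov}

\begin{proof}
Put $d_e=|q(\rho_e)-q(\req)|$, so that $d_e\le d_0\kappa^e$ by~\eqref{eq:contract}. Assumption~\ref{a:well} gives
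\[
\gamma|\rho_e-\req|\le|q(\rho_{e+1})-q(\rho_e)|\le d_{e+1}+d_e\le2d_0\kappa^e.
\]
For all large $n$, monotone convergence and~\eqref{eq:step} then give
\[
\E\sum_{e\ge n}|\chi_{e+1}-\chi_e|\le C\sum_{e\ge n}|\rho_e-\req|
\le\frac{2Cd_0}{\gamma(1-\kappa)}\,\kappa^n.
\]
The increments are therefore almost surely absolutely summable, so $\chi_e$ has a limit $\chi_\infty$. The same display bounds $\E|\chi_n-\chi_\infty|$. Almost sure convergence implies convergence in distribution.
\end{proof}

\subsection{Corollary~\ref{cor:two} (two covariate values suffice)}

We use two standard facts. The mean of a bounded random vector with values in $S\subseteq\mathbb{R}^2$ lies in the convex hull of $S$. Every point of that hull is a convex combination of at most three points of $S$ (Carath\'eodory's theorem).

\begin{proof}
Fix $X\in\X$, and put $\rho=R(X)$ and $h(y)=\E f(g(\rho,y))$. The point $(\rho,R(X^+))$ is the mean of $(f(X),h(X))$. It therefore lies in a triangle, possibly degenerate, with vertices of the form $(f(y),h(y))$. The lowest point of this triangle with first coordinate $\rho$ lies on an edge. It gives a variable $W$ with at most two values, $R(W)=\rho$ and $R(W^+)\le R(X^+)$. So the new infimum is at most $L$. Taking the highest point instead shows that the new supremum is at least $U$.
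\end{proof}

\section{Demonstration of counterexamples}
\label{sec:examples}

Both examples have $\req=1/2$, oracle scores and no drift. They satisfy assumptions~\ref{a:closure} and~\ref{a:well} in the original form, with finite moments and the locally Lipschitz function $q(u)=\logit u=\log\{u/(1-u)\}$. We use the fact that, for $u,u'\in(0,1)$ and $0<k\le1$,
\begin{equation}
\begin{aligned}
u'\le ku&\ \Longrightarrow\ \logit u'\le\logit u-\log(1/k),\\
1-u'\le k(1-u)&\ \Longrightarrow\ \logit u'\ge\logit u+\log(1/k).
\end{aligned}
\label{eq:logit}
\end{equation}

\subsection{The bounds~\eqref{eq:printed} fail for random interventions}
\label{ex:bounds}

Take $\Xi=(0,1)$ and $f(y)=y$, and let $\X$ contain all $\Xi$-valued random variables. Set $g(1/2,y)=y$.
\begin{itemize}
\item For $\rho>1/2$, set $g(\rho,y)=0.9y$, with three exceptions: $0.8\mapsto0.7$, $0.4\mapsto0.1$, and $0.9$ moves to $0.8$ or $0.4$ with equal probability.
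\item For $\rho<1/2$, set $g(\rho,y)=1-0.9(1-y)$, with two exceptions: $0.7\mapsto0.8$ and $0.1\mapsto0.4$.
\end{itemize}
Including the exceptions, we always have $g(\rho,y)\le0.9y$ in the first case and $1-g(\rho,y)\le0.9(1-y)$ in the second. Taking expectations and applying~\eqref{eq:logit} verifies assumption~\ref{a:well} with $\gamma=2\log(10/9)$, since $|\rho-1/2|\le1/2$.

The default rules give the values $0.45$ and $0.55$ in~\eqref{eq:printed}. The exceptions contribute only $0.7$ and $0.6$ to the infimum, and only $0.4$ to the supremum. Hence $L^*=0.45$ and $U^*=0.55$.

Start at $x=0.9$. For odd $e$, $\chi_e$ is uniform on $\{0.8,0.4\}$ and $\rho_e=0.6$. For even $e\ge2$, it is uniform on $\{0.7,0.1\}$ and $\rho_e=0.4$. Therefore
\[
\liminf_e\rho_e=0.4<L^*,\qquad \limsup_e\rho_e=0.6>U^*.
\]

\subsection{The function $q$ in~\eqref{eq:contract} cannot be chosen freely}
\label{ex:q}

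Take $\Xi=(0,1)\times\mathbb{R}$ and $f(u,v)=u$, and let $\X$ be the constants. For a score $\rho=1/2+t$, put $\phi=1/2-t/(1+|t|)$ and $g(\rho,(u,v))=(u',v+|t|)$, where
\[
u'=\frac{\phi}{\rho}\,u\quad(t\ge0),\qquad
1-u'=\frac{1-\phi}{1-\rho}\,(1-u)\quad(t<0).
\]
Each multiplier is positive and at most $1/(1+2|t|)$. Since $\log(1+2|t|)\ge|t|$ for $|t|\le1/2$, assumption~\ref{a:well} holds with $\gamma=1$ by~\eqref{eq:logit}.

Acting on the true risk $\rho=u$ gives $u'=\phi$. For $t\ne0$, this changes the sign of $t$ and adds $1$ to $1/|t|$. So~\eqref{eq:contract} holds with $\kappa=\exp(-1)$ for the smooth, strictly increasing function
\[
\tilde q(1/2+t)=\operatorname{sign}(t)\exp(-1/|t|),\qquad \tilde q(1/2)=0.
\]
Moreover $|X^+-X|$ is at most $3|t|$ and has variance zero. Both moment conditions of~\cite{liley} are thus satisfied.

Starting from $(3/4,0)$, however, we get $|\rho_e-1/2|=1/(e+4)$. The second coordinate of $\chi_e$ is $\sum_{j<e}1/(j+4)$, which tends to infinity. The covariates do not converge in distribution.

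\end{document}
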